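\documentclass[onecolumn,pre]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\ds}{\mathrm{d}s}

\begin{document}

\title{Unstable attractors make a uniform oscillator network programmable\\
by arbitrarily weak changes of its couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A network of identical oscillators with identical all-to-all couplings
contains nothing that could specify a computation. We prove that unstable
attractors can nevertheless make it programmable by arbitrarily small changes
of the couplings. We study the Mirollo--Strogatz model with delayed excitation
and logarithmic potential. The parameters are fixed in an explicit open region
that contains the values used by Timme, Wolf and Geisel, and the size $N$ is
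any large member of a set of integers with bounded gaps. Let $F$ be a Boolean
network with bounded fan-in on at most $cN$ bits, where $c>0$ depends on the
parameters and the fan-in. Arbitrarily close to the uniform coupling matrix
there is an open set of matrices for which the oscillators, started from
suitable open sets of phases, iterate $F$ without error for all time. They do
so by switching autonomously among the firing patterns of unstable attractors
of the uniform network. For perturbation scale $\sigma$, one update takes of
order $\log(1/\sigma)$ oscillations, and persistent disturbances of size
$\sigma^2$ are tolerated. Exponentially long switching cycles and a
PSPACE-hard prediction problem follow.
\end{abstract}

\maketitle

\textbf{The function of a neural network is usually thought to reside in its
couplings, and a very small change of the couplings is expected to change very
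little. This expectation rests on the stability of attractors. Networks of
pulse-coupled oscillators also have attractors that are unstable: groups of
oscillators are synchronized exactly and are then carried to a state that
amplifies the slightest difference between them. We show, for a standard model
of this kind, that the alternation of these two effects can act as a clocked
digital machine. Amplification reads a program stored in minute differences
between the couplings, and synchronization removes the errors made in each
step. One and the same uniform network is thereby a limit of networks that run
any prescribed Boolean rule of bounded fan-in on a number of bits proportional
to the number of oscillators.}

\section{Introduction}

Timme, Wolf and Geisel found that networks of oscillators with delayed
excitatory pulses have periodic orbits that attract a set of positive measure,
and so are attractors in Milnor's sense \cite{Milnor}, although they are
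unstable \cite{TWGPRL,TWG}. Weak noise makes the network switch from one such
orbit to another. In Ref.~\cite{TWG} they suggested that this flexibility could
serve computation. They also discussed what might survive a small structural
perturbation of the network, and left open how such systems could be designed
for a given function. Neves and Timme later named the effect of asymmetric
connections as one of the things that must be understood for this purpose
\cite{NT09}.

Here we show that a small structural perturbation is itself a sufficient means
of design. We keep the oscillators, the delay and the all-to-all topology of
Ref.~\cite{TWG}, with the logarithmic potential used in its simulations. Under
two explicit inequalities on the parameters and an arithmetic condition on the
(large) size $N$, we consider a family of exponentially many unstable
attractors, labeled by subsets of the oscillators. We prove that arbitrarily
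small, time-independent changes of the couplings make the network move through
their firing patterns according to a rule of our choice. The rule may be any
Boolean network of bounded fan-in on up to a fixed fraction of $N$ bits. The
initial phases must lie in an open set that encodes the input. After that no
external signal is needed.

The mechanism has three parts. A large cluster that fires spontaneously
amplifies differences between its members. A change of a coupling has a larger
effect if the pulse arrives later in the cycle, so the amplified differences
depend on which oscillators are currently outside the cluster. Finally, the
members that end up in front synchronize all the others by a suprathreshold
pulse and then separate from them, which restores the original situation with
a new label.

Section~\ref{sec:earlier} reviews earlier work and Sec.~\ref{sec:model} defines
the model. The results are stated in Sec.~\ref{sec:results}. In
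Sec.~\ref{sec:maps} we derive two return maps. They are used in
Sec.~\ref{sec:attractors} to follow the approach to an unstable attractor, and
in Sec.~\ref{sec:selection} to determine the next one.
Section~\ref{sec:universality} encodes Boolean networks, and
Sec.~\ref{sec:conclusions} discusses the limits of the results.

\section{Switching and computation in oscillator networks}
\label{sec:earlier}

Mirollo and Strogatz showed that identical oscillators with concave potential
and instantaneous all-to-all excitation synchronize from almost all initial
states \cite{MS}. With a delay, cluster states appear instead \cite{EPG}, and
these are often unstable attractors \cite{TWGPRL,TWG}. Ashwin and Timme proved
that unstable attractors exist for an open set of parameters in a small network
\cite{AT}. Broer, Efstathiou and Subramanian treated networks of arbitrary size
and heteroclinic cycles between unstable attractors \cite{BES}, and Kirst and
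Timme related such cycles to ordinary heteroclinic switching \cite{KT}. The two
elementary effects that we use, exact synchronization by suprathreshold input
and desynchronization by subthreshold input, are those identified in
Ref.~\cite{TWG}.

Switching among saddle states has been proposed as a neural code
\cite{Rabinovich}. Ashwin and Borresen built a counter from perturbed
heteroclinic networks of phase oscillators \cite{AB}, and such networks can be
navigated by small impulses \cite{AOWT}. The closest work to ours is that of
Neves and Timme. They derived transition rules for five pulse-coupled
oscillators \cite{NT09}, and showed that weak differences between the driving
currents select switching sequences from which arbitrary logic operations can
be obtained \cite{NT12}. There the data are supplied as inputs and the result
is read from the sequence. In our construction the data are the current state
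of the network, the perturbation is the program, and the result of each switch
is the argument of the next.

Prescribed dynamics can also be obtained by building a different network for
each task. Spiking networks with designed weights and delays can simulate
Turing machines \cite{Maass}. Ashwin and Postlethwaite realize finite directed
graphs and finite-state machines by heteroclinic or excitable networks, with a
number of cells that grows at least linearly with the number of states
\cite{AP}. Below, all programs are arbitrarily small perturbations of a single
strongly coupled network, and the number of states is exponential in the number
of oscillators. A related theme in smooth dynamics is the appearance of
arbitrary behavior near degenerate maps \cite{Turaev}; we use no result from
that theory.

\section{Mirollo--Strogatz model}
\label{sec:model}

There are $N$ oscillators with phases $\phi_i\in[0,1]$ that grow at unit speed.
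An oscillator that reaches $1$ \emph{fires}: it is reset to $0$ and sends a
pulse, which \emph{arrives} at all other oscillators a time $\tau>0$ later. A
pulse from $j$ raises the potential
\begin{equation}
U(\phi_i)=b^{-1}\ln\left[1+(e^b-1)\phi_i\right],\qquad b>0,
\end{equation}
of oscillator $i\ne j$ by $\eps_{ij}$, and $i$ fires if its potential reaches
or exceeds $1$. Simultaneous pulses add up. After firing, an oscillator is
affected only by pulses that arrive strictly later. Initially no pulse is in
transit. The \emph{uniform network} has $\eps_{ij}=\eps/(N-1)$ with $\eps>0$,
and in general we write
\begin{equation}
\eps_{ij}=\frac{\eps}{N-1}+\frac{w_{ij}}{b}.
\end{equation}

Define
\begin{equation}
\kappa=e^{-b},\quad \lambda=e^{b\eps},\quad \rho=\kappa\lambda,\quad
d=(1-\kappa)\tau,\quad u=\frac{(\lambda-1)d}{1-\rho}.
\end{equation}
Throughout we assume
\begin{align}
2\rho+3\lambda d&<1, \label{A}\\
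\lambda(1-u)\left[1-(\lambda-1)(\kappa+d)\right]&>1+\lambda d. \label{B}
\end{align}
These conditions do not involve $N$. They hold for all small $\tau$ whenever
$b(1-\eps)>\ln2$, because at $d=0$ they reduce to $\rho<1/2$ and
$(\lambda-1)(1-\rho)>0$.

Put
\begin{equation}
q=-\frac{\ln(1-u)}{\ln\lambda},\qquad
\vartheta=\frac{1-2\rho-\lambda d}{1-\rho},\qquad
k=\lceil q(N-1)\rceil .
\end{equation}
The integer $k$ will be the number of oscillators needed to entrain all the
others. Condition (\ref{A}) gives $u<1/3$ and $(\lambda-1)(\kappa+d)\ge u$.
Hence (\ref{B}) implies $\lambda(1-u)^2>1$, that is, $0<q<1/2$.

We call $N$ \emph{admissible} if the fractional part of $q(N-1)$ lies in
$[\vartheta/8,\,7\vartheta/8]$. This interval is longer than $q$, since
\[
q\le\frac{u}{1-u}\,\frac{\lambda}{\lambda-1}
<\frac32\,\frac{\lambda d}{1-\rho}<\frac34\,\vartheta .
\]
Thus any $\lceil1/q\rceil$ consecutive integers include an admissible one.

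For the values $b=3$, $\eps=0.2$, $\tau=0.15$ of Ref.~\cite{TWG}, condition
(\ref{A}) reads $0.961<1$ and condition (\ref{B}) reads $1.336>1.260$. Here
$q\approx0.230$ and $\vartheta\approx0.615$, so at least one of any five
consecutive sizes is admissible.

\section{Programmed switching}
\label{sec:results}

For a set $S$ of $k$ oscillators, let $A(S)$ denote the periodic orbit of the
uniform network in which the oscillators outside $S$ fire together, and their
pulses make $S$ fire a time $\tau$ later. For large admissible $N$ these
$\binom Nk$ orbits exist and are unstable attractors
(Proposition~\ref{prop}).

A \emph{program} is a directed graph without loops on $\{1,\dots,N\}$, together
with two distinguished \emph{references} $o_1,o_2$ and a set of \emph{clocks}
that have no outgoing edges. It defines the rule
\begin{equation}\label{rule}
\Phi(S)=\{\,i\notin S:\ \text{there is no edge } j\to i \text{ with } j\in S\,\}.
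\end{equation}
Apart from the exclusion of $S$ itself, this is a network of NOR gates, or
equivalently the recall rule of Willshaw's associative memory \cite{Willshaw}.
A set is \emph{regular} if it has $k$ elements, among them exactly one clock
and no reference.

The program is written into the couplings at scale $\sigma>0$ by
\begin{equation}\label{weights}
w_{ij}=-\sigma h_i\,[j\to i]
+\Bigl(\sigma h_i\deg i-\sigma^{3/2}\,[i\text{ is a clock}]\Bigr)[j=o(i)],
\qquad h_i=1+\frac{i}{N^2}.
\end{equation}
Here $[\cdot]$ is $1$ or $0$ according to whether the statement holds, $\deg i$
is the in-degree, $o(o_1)=o_2$, and $o(i)=o_1$ for $i\ne o_1$. Each edge thus
weakens a coupling slightly, and the coupling from a reference makes up the
loss. All $w_{ij}$ are $O(N\sigma)$.

We also allow \emph{disturbances}: every single pulse may use a value that
differs from (\ref{weights}) by at most $\sigma^2$, and the phase speeds may be
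$1+\xi_i(t)$ with arbitrary measurable $|\xi_i|\le\sigma^2$.

The state is read from the spikes. A \emph{mass firing} is an instant at which
exactly $N-k$ oscillators fire. The remaining $k$ form its \emph{silent set}.

\begin{theorem}[switching rule]\label{thm:rule}
Assume (\ref{A}) and (\ref{B}). There are constants $N_0$ and $C_0$, depending
only on $b,\eps,\tau$, with the following property. Let $N\ge N_0$ be
admissible, let $0<\sigma\le N^{-C_0}$, and put $L=\ln(1/\sigma)/\ln\lambda$.
Take any program and any set $S_0$ such that all $S_m=\Phi^m(S_0)$, $m\ge0$,
are regular. Then for all initial phases in a nonempty open set, and all
disturbances, there are times $T_0<T_1<\cdots$, with $T_0$ the first firing
time, such that in $[T_m,T_{m+1})$:
\begin{enumerate}
\item[(i)] every oscillator fires between $L$ and $2L$ times;
\item[(ii)] mass firings occur, and each of them has silent set $S_m$;
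\item[(iii)] in each of at least $L/2$ consecutive oscillations the network has
the firing pattern of $A(S_m)$ up to $\sigma^{1/5}$: for some $t$, the
oscillators outside $S_m$ fire within $\sigma^{1/5}$ of $t$, and those in $S_m$
within $\sigma^{1/5}$ of $t+\tau$.
\end{enumerate}
\end{theorem}

A map $F:\{0,1\}^D\to\{0,1\}^D$ has \emph{fan-in} $K$ if each component $F_v$
depends only on the bits in a set $I_v\ni v$ with at most $K$ elements.

\begin{theorem}[universality]\label{thm:univ}
Assume (\ref{A}) and (\ref{B}), let $N\ge N_0$ be admissible, and let $F$ have
fan-in $K$, with
\begin{equation}\label{size}
1\le D\le\min\left\{k-1,\ \frac{N-2k}{2^{K+1}}\right\}.
\end{equation}
There is an injective code $(p,z)\mapsto S(p,z)$ for $p\in\{0,1\}$ and
$z\in\{0,1\}^D$, which depends on $F$ only through the sets $I_v$, with the
following property. Every neighborhood of the uniform coupling matrix contains
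a nonempty open set of matrices such that, for every $z$ and all initial phases
in a nonempty open set depending on $z$, the successive silent sets, with
consecutive repetitions removed, are
\[
S(0,z),\quad S(1,F(z)),\quad S(0,F^2(z)),\quad S(1,F^3(z)),\ \dots
\]
\end{theorem}

For fixed $K$ the bound (\ref{size}) is proportional to $N$. This order is the
largest possible for a code by subsets of the oscillators.

\section{Return maps}
\label{sec:maps}

We use the variable $x_i=\kappa+(1-\kappa)\phi_i=e^{b(U(\phi_i)-1)}$ and
multiply time by $1-\kappa$. Then $\dot x_i=1+\xi_i$, the threshold is $1$, the
reset value is $\kappa$, and the delay is $d$. A pulse multiplies $x_i$ by
$g\,e^{w_{ij}}$, where $g=\lambda^{1/(N-1)}$.

Constants implied by $O(\cdot)$ depend only on $b,\eps,\tau$. Put
$R=\sigma^{-1/100}$ and note that $\lambda^L=1/\sigma$ and
$g^L=\sigma^{-1/(N-1)}$. We choose $N_0$ and $C_0$ so large that each of the
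finitely many factors of the form $N^{O(1)}Lg^L$ below is at most $R$, and each
count of $O(\log N)$ steps is at most $L/100$. In this section and the next we
use only $\sum_j|w_{ij}|=O(N\sigma)$ and the bounds on the disturbances.

Let $u_j=1-g^{-j}$ and $\Delta=u_k-u_{k-1}=(g-1)g^{-k}$, which is of order
$1/N$. The definition of $u$ gives
\begin{equation}\label{id}
\rho u_j+\lambda d=d+\rho u_j+(1-\rho)u .
\end{equation}
Since $u=1-g^{-q(N-1)}$, the ratio $(u-u_{k-1})/\Delta$ equals the fractional
part of $q(N-1)$ up to $O(1/N)$. Moreover
$(1-\rho)(1-\vartheta)=\rho+\lambda d$. For large admissible $N$ we therefore
have, with $\zeta=\vartheta/20$,
\begin{align}
u_{k-1}+\zeta\Delta&\le u\le u_k, \label{K1}\\
\rho u_k+\lambda d+\lambda d\Delta&\le d+u_k-(\rho+\zeta)\Delta. \label{K2}
\end{align}
Admissibility is used only through these two inequalities.

Suppose $i$ fires at $t_i$. Let $X_i(t)$ be the value that $x_i$ would then
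take if there were no threshold, given the actual arrivals:
\begin{equation}\label{X}
X_i(t)=\kappa M_i(t_i,t)+\int_{t_i}^t\bigl(1+\xi_i(s)\bigr)M_i(s,t)\,\ds .
\end{equation}
Here $M_i(s,t)$ is the product of the factors of all pulses that $i$ receives
in $(s,t]$. The next firing of $i$ is at the first time with $X_i\ge1$. A
superscript $0$ denotes the same quantities with $w=0$ and $\xi=0$, but with
the same arrival times.

Let $E(t)$ be a positive right-continuous step function that is multiplied by
$g$ for each arriving pulse, whichever oscillator sent it. Oscillator $i$
misses its own pulse at $t_i+d$. In all uses below this is the only pulse it
misses, so for $t\ge t_i+d$,
\[
X_i^0(t)=E(t)\left[\frac{\kappa}{gE(t_i)}
+\frac1g\int_{t_i}^{t_i+d}\frac{\ds}{E}+\int_{t_i+d}^{t}\frac{\ds}{E}\right].
\]
Subtracting two such expressions gives
\begin{equation}\label{gap}
X_i^0(t)-X_j^0(t)=\frac{E(t)}{g}\left[\frac{\kappa}{E(t_i)}-\frac{\kappa}{E(t_j)}
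+\int_{t_i}^{t_j}\frac{\ds}{E}+(g-1)\int_{t_i+d}^{t_j+d}\frac{\ds}{E}\right].
\end{equation}

A \emph{burst} consists of one firing of every oscillator, with no other firing
in between, and starts when no earlier pulse is in transit. We measure its
firing times $t_i\ge0$ from the first one and normalize $E(0)=1$. The burst is
\emph{complete} if no oscillator fires again up to and including the arrival
time $t_*$ of its last pulse. By (\ref{A}),
\begin{equation}\label{3d}
(\kappa+3d)\lambda<1,
\end{equation}
so a burst with all $t_i\le3d/2$ is complete. We define the increasing
functions
\begin{align}
y(t)&=\lambda\left[\kappa\Bigl(1-\frac1{E(t)}\Bigr)+\int_0^t\frac{\ds}{E}
+(g-1)\int_d^{t+d}\frac{\ds}{E}\right], \label{y}\\
\Psi(t)&=1-\frac1{E(t)}+\int_0^t\frac{\ds}{E}. \label{Psi}
\end{align}
They satisfy $\Psi(t)\ge t$ for $t\le1$, and
\begin{equation}\label{early}
\Psi(t)=t,\qquad \lambda t\le y(t)\le\lambda g\,t\qquad\text{for }0\le t<d .
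\end{equation}
Primes will refer to the next round of firings, with time again measured from
the first of them.

\begin{lemma}\label{lem:burst}
After a complete burst, and as long as no oscillator has fired twice in the
next round, oscillator $i$ fires at the first time $t$ with
$\Psi'(t)\ge y(t_i)+O(N\sigma)$.
\end{lemma}

\begin{proof}
Since $E(t_*)=g\lambda$, Eqs.~(\ref{X}) and (\ref{gap}) give
\begin{equation}\label{lag}
X_i(t_*)=\max_l X_l(t_*)-y(t_i)+O(N\sigma).
\end{equation}
No pulse is now in transit, so $x_i=1-y(t_i)+O(N\sigma)$ when the next round
starts. Until $i$ fires,
$X_i(t)=E'(t)\,[\,1-y(t_i)+\int_0^t\ds/E'+O(N\sigma)\,]$. The condition
$X_i(t)\ge1$ is the stated one.
\end{proof}

The second map resolves the term of order $\sigma$ for oscillators that fire
close together.

\begin{lemma}\label{lem:pair}
Let $i$ and $j$ fire at times with $E(t_i)=E(t_j)$. Suppose that the next $N$
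arrivals consist of one pulse from each oscillator $l$, at time $r_l$, with
$r_i=t_i+d$, $r_j=t_j+d$ and $t_*=\max_l r_l$. Suppose that neither $i$ nor $j$
fires again before $t_*$, and that no further pulse arrives until both have
fired. Then they fire at $t_*+\max(z_i,0)$ and $t_*+\max(z_j,0)$, where
\begin{equation}\label{pair}
z_j-z_i=\mu\,(t_j-t_i)+f_j-f_i,\qquad \lambda\le\mu\le\lambda g,
\end{equation}
and
\begin{equation}\label{f}
f_i=-\sum_{l\ne i}w_{il}\,\chi_i(r_l)+O(N^2\sigma^2),\qquad
\chi_i(r)=\rho+\int_{t_i}^{r}M_i^0(s,t_*)\,\ds .
\end{equation}
The slope of $\chi_i$ lies in $[1,\lambda]$, and $f_i=O(N\sigma)$.
\end{lemma}

\begin{proof}
If $X_i(t_*)\ge1$, let $z_i=1-X_i(t_*)$. Otherwise let $z_i$ be the remaining
time to threshold, which is $1-X_i(t_*)+O(\sigma^2)$. Define
$f_i=z_i-1+X_i^0(t_*)$. Then (\ref{pair}) follows from (\ref{gap}), because
$E(t_*)=g\lambda E(t_i)$ and $E$ is nondecreasing. For (\ref{f}), insert
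$M_i(s,t_*)=M_i^0(s,t_*)\exp\sum_{l\ne i,\,r_l>s}w_{il}$ into (\ref{X}), expand
to first order, and use $M_i^0(t_i,t_*)=\lambda$. The disturbances contribute
$O(N\sigma^2)$.
\end{proof}

\section{Unstable attractors}
\label{sec:attractors}

Let $S$ be a set of $k$ oscillators with a distinguished member $c$, its clock.
Write $Q=S\setminus\{c\}$, and let $B$ be the complement of $S$. The
\emph{spread} of a group is the time between its first and last firing in a
round. A burst is \emph{prepared for $S$} if
\begin{equation}\label{prepared}
t_i\le\sigma\quad(i\in Q),\qquad
\sigma^{0.8}\le t_c\le\sigma^{0.7},\qquad
\sigma^{0.3}\le t_i\le t_c+d\quad(i\in B).
\end{equation}
The first burst is prepared for an open set of initial phases. It suffices that
$\max_l x_l-x_i$ be less than $\sigma/2$ on $Q$, lie in
$(2\sigma^{0.8},\sigma^{0.7}/2)$ for $c$, and lie in $(d/4,d/2)$ on $B$.

From a prepared burst, $S$ first synchronizes $B$ exactly.

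\begin{lemma}\label{lem:sync}
A burst prepared for $S$ is followed by bursts $n=1,\dots,n_*$, with
$0.68L\le n_*\le0.8L$, in which all of $S$ fires strictly before all of $B$. In
the last one, $Q$ has spread at most $R\sigma^{1/5}$, the clock fires at a time
$\alpha$ with $N^{-2}\le\alpha=O(N^{-2})$, and all of $B$ fires exactly at
$\alpha+d$.
\end{lemma}

\begin{proof}
Let $\alpha_n$ be the firing time of the clock in burst $n$, and let $n_*$ be
the first index with $\alpha_n\ge N^{-2}$. We show by induction, for
$n\le n_*$, that
\begin{gather*}
t_i=O\bigl(N\sigma(\lambda g)^n\bigr)\quad(i\in Q),\qquad
\tfrac12\sigma^{0.8}\lambda^n\le\alpha_n\le2\sigma^{0.7}(\lambda g)^n,\\
\min\{d,\tfrac12\sigma^{0.3}\lambda^n\}\le t_i\le\alpha_n+d\quad(i\in B).
\end{gather*}
A burst with $\alpha_n=O(N^{-2})$ that obeys these bounds is complete. By
Lemma~\ref{lem:burst} and (\ref{early}), every oscillator has
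$t_i'\ge\min\{d,\lambda t_i-O(N\sigma)\}$, and $t_i'\le\lambda gt_i+O(N\sigma)$
if $t_i<d$. Summing the errors as geometric series gives all bounds except the
upper one on $B$. It also gives $\alpha_{n_*}=O(N^{-2})$, the range of $n_*$,
and the strict firing order $Q$, $c$, $B$.

In particular, exactly $k$ pulses have arrived at time $\alpha_n+d$. For
$i\in B$, Eqs.~(\ref{y}) and (\ref{K2}) then give
\[
y(t_i)\le y(\alpha_n+d)\le\rho u_k+\lambda d+\lambda d\Delta+O(N^{-2})
\le d+u_k-\rho\Delta .
\]
Since $\Psi'(\alpha_{n+1}+d)\ge d+u_k$, oscillator $i$ fires by
$\alpha_{n+1}+d$. By (\ref{3d}) no oscillator fires twice by then. This closes
the induction.

For $n\ge0.3L+O(1)$, every $i\in B$ has $d\le t_i\le\alpha_n+d$. Let $j\le k$
be the number of pulses that have arrived by $t_i$. By (\ref{id}),
$y(t_i)\ge d+\rho u_j+(1-\rho)u$, whereas
$\Psi'(t_i')\le d+u_{j'}+O(N^{-2})$. Hence
\[
u-u_{j'}\le\rho\,(u-u_j)+O(N^{-2}).
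\]
After $O(\log N)$ further bursts, and thus well before $n_*$, we have
$u-u_j\le O(N^{-2})$ in every burst. By (\ref{K1}) this forces $j=k$, that is,
$t_i=\alpha_n+d$.
\end{proof}

Next the clock separates from $Q$. The set $S$ can then no longer entrain $B$.
It runs ahead and is caught by the pulses of $B$.

From now on we count \emph{cycles}. Cycle $0$ begins with the firing of $B$ in
burst $n_*$. Each later cycle begins when the first member of $B$ fires again.
Let $W_n$ be the spread of $B$ at the beginning of cycle $n$, and call the
closed interval in which the resulting pulses arrive the \emph{volley}. A cycle
is \emph{orderly} if every member of $S$ fires exactly once in it, not before
the volley, and no member of $B$ fires again before the last pulse from $S$
arrives. Put $n_1=\lfloor3L/4\rfloor$ and $\eta=\sigma^{1/6}$; we may assume
$\eta\le N^{-4}$.

\begin{lemma}\label{lem:exchange}
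All cycles $n\le n_1$ are orderly. In them $W_n=O(N\sigma(\lambda g)^n)$, and
$Q$ has spread at most $\eta$. There is $n_0=O(\log N)$ such that in the cycles
$n_0\le n\le n_1$ all of $S$ fires during the volley, and $B$ next fires
strictly after the last arrival.
\end{lemma}

\begin{proof}
Let $\Gamma=g^{k-1}$ and $\Lambda=g^{N-k}$. Then $\Gamma\Lambda=\lambda$ and
$\Lambda=\lambda(1-u)+O(1/N)$, where $\lambda(1-u)>1$. We argue by induction on
the cycle. In an orderly cycle Lemma~\ref{lem:pair} applies to all pairs in
$B$, because the firing times it gives differ by less than $d$. As $W_0=0$,
this yields the bound on $W_n$, and so $W_n\le R\sigma^{1/4}\le\eta$. Below,
$x_B$ denotes the variable of any member of $B$. We first prove two estimates
and then follow the trajectory.

(a) \emph{$S$ stays behind $B$.} Suppose $i\in S$ fires during or after the
volley. Once it has fired and the volley is over,
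$x_i\le\kappa\Lambda+O(1/N)$ and $x_B\ge(\kappa+d)\Lambda-O(1/N)$. Up to
$O(N\sigma)$, the difference $x_B-x_i$ does not decrease under the drift or
under pulses from $S$. Thus $i$ does not fire a second time in this cycle. If
the cycle is orderly and ends by a spontaneous firing or by the arrival of a
single pulse, then $x_i\le1-d\Lambda+O(1/N)$ at its end. These are the only two
cases that occur below. Since $\Lambda$ is bounded away from $1$, oscillator
$i$ does not fire before the next volley. For cycle $0$ this last fact follows
from (\ref{3d}).

(b) \emph{Capture.} Suppose $i\in S$ fires at most $2d+O(\eta)$ after the
beginning of an orderly cycle. Consider the first moment at which it has fired
and the volley is over. Let $m_1$ be the factor due to the pulses from $S$ that
have arrived by then, and $m_2=g^k/m_1\ge1$. At that moment $x_i\ge\kappa$ and
$x_B\le((\kappa+d)\Lambda+d)m_1+O(1/N)$. The remaining pulses multiply the
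difference by $m_2$, up to an additive $O(1/N)$. At the end of the cycle,
therefore,
\[
1-x_i\le(\kappa+d)\lambda+d\Gamma-\kappa+O(1/N).
\]
After a further drift by $d$, the next volley raises $X_i$ to at least
$\Lambda[1-(\lambda-1)(\kappa+d)]-\lambda d-O(1/N)$, which exceeds $1$ by
(\ref{B}). Together with (a), this shows that $i$ fires during that volley.

(c) \emph{$Q$ runs ahead.} Consider a burst in which $Q$ fires in $[0,\eta]$,
the clock at $\alpha\ge N^{-2}$, and the first member of $B$ at
$\beta\ge\alpha+d$. Burst $n_*$ has this form. Suppose the burst is complete.
Then $Q$ again fires first, and we claim
\begin{equation}\label{alpha}
\min\{d,\lambda\alpha-O(\eta)\}\le\alpha'\le\lambda g\alpha+O(\eta).
\end{equation}
The lower bound, and the upper bound for $\alpha<d$, follow from
Lemma~\ref{lem:burst} and (\ref{early}). For $\alpha\ge d$, Eqs.~(\ref{y}) and
(\ref{id}) give $y(\alpha)\le d+u_{k-1}+\lambda(\alpha-d)/\Gamma+O(1/N)$. While
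exactly the pulses from $Q$ have arrived,
\begin{equation}\label{PsiQ}
\Psi'(t)=d+u_{k-1}+(t-d)/\Gamma+O(\eta).
\end{equation}
No member of $B$ fires before the clock, since $y(\beta)-y(\alpha)$ is bounded
below by a positive constant. Hence
$\alpha'\le d+\lambda(\alpha-d)+O(1/N)<\lambda\alpha$, which proves
(\ref{alpha}).

In the old burst, $E=1$ before $d$, $E\le\Gamma$ before $\alpha+d$, and
$E(\alpha+d)=g^k$. Therefore
\[
y(\beta)\ge y(\alpha+d)\ge\rho u_k+\lambda d+\lambda g\alpha/\Gamma
\ge d+u+\lambda g\alpha/\Gamma .
\]
By (\ref{K1}) and (\ref{alpha}), this exceeds (\ref{PsiQ}) at $t=\alpha'+d$ by
at least $\zeta\Delta-O(\eta)$. So no member of $B$ fires before the pulse of
the clock arrives, and that pulse arrives alone. The cycle is orderly, and the
new burst has the same form as the old one.

We also have $y(\beta)\ge d+u+\lambda g^{-k}(\beta-d)$ and
$\Psi'(\beta')\le d+u_k+(\beta'-d)/\Gamma+O(\eta)$. Consequently
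\begin{equation}\label{beta}
\beta'-d\ge(\lambda/g)(\beta-d)-O(1/N).
\end{equation}
By (\ref{alpha}), $\beta-d\ge\alpha\ge d$ after $O(\log N)$ complete bursts.
From then on $\beta-d$ grows geometrically by (\ref{beta}), although
$\beta\le1$. An incomplete burst must therefore occur after $O(\log N)$ steps.
Up to that point each step multiplies the spread of $Q$ by at most $\lambda g$
and adds $O(N\sigma)$, so the spread stays below $R^2\sigma^{1/5}\ll\eta$.

(d) \emph{$S$ is caught.} By (a) and (\ref{3d}), the burst can be incomplete
only because a member of $S$ fires during the volley. Equation~(\ref{lag})
still holds for the variables $X_i$, since the new pulses arrive only after the
volley. It shows that all of $Q$ fires within $\eta$ of the beginning of the
volley. Consider any cycle with this property. There are two cases.

If the clock has fired by the last arrival from $Q$, then all pulses from $S$
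arrive within $3d+O(\eta)$ of the beginning of the cycle. By (\ref{3d}), $B$
fires strictly later. The cycle is orderly, and by (b) all of $S$ fires during
the next volley. The same case then recurs in every later cycle.

Otherwise, let $\ell\ge d$ be the time from the previous firing of the clock to
the beginning of the cycle. Just before the volley, $x_c-x_B\ge\ell-O(\eta)$.
After the pulses from $B$ and $Q$ the difference is at least
$\lambda\ell-O(\eta)$. When the clock fires, $x_B\le1-\lambda\ell+O(\eta)$, so
the time until $B$ fires is $\ell'\ge\lambda\ell-O(1/N)>d$. The cycle is
orderly, and by (b) $Q$ fires during the next volley. Since $\ell\le1$, this
case can occur only $O(1)$ times before the first case takes over.
\end{proof}

\begin{proposition}\label{prop}
Assume (\ref{A}) and (\ref{B}), let $N\ge N_0$ be admissible, and let $|S|=k$.
In the uniform network, a nonempty open set of initial phases reaches the
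periodic orbit $A(S)$ in finite time. Every sufficiently small perturbation of
the phases that splits $B$, applied while no pulse is in transit, is amplified
until the spread of $B$ exceeds $1/N$.
\end{proposition}

\begin{proof}
Apply Lemmas~\ref{lem:sync} and \ref{lem:exchange} with $w=0$ and no
disturbances, for any $\sigma\le N^{-C_0}$ and any choice of $c\in S$. Then
$f_i=0$, so $W_n=0$ and each volley is a single instant. From cycle $n_0$ on,
all of $S$ is reset at that instant, so the state after each volley is the
same. This is the orbit $A(S)$.

The inequalities in (a), (b) and (\ref{3d}) hold with margins independent of
$N$. They therefore persist after a small perturbation, for as long as the
spread of $B$ is at most $1/N$. During that time (\ref{pair}) gives
$W_{n+1}\ge\lambda W_n$.
\end{proof}

\section{Selection of the next attractor}
\label{sec:selection}

We now use the particular couplings (\ref{weights}) to find out how $B$ splits.

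\begin{lemma}\label{lem:select}
Let $S$ and $S^+=\Phi(S)$ be regular, and start from a burst prepared for $S$.
Then the firings of cycle $n_1$ form a burst prepared for $S^+$.
\end{lemma}

\begin{proof}
\emph{The program acts on $B$.} For $i\in B$ let $a_i$ be the number of edges
from $S$ to $i$. These edges all start in $Q$, and $S^+=\{i\in B:a_i=0\}$.
Inserting (\ref{weights}) into (\ref{f}) gives
\begin{equation}\label{field}
f_i=\sigma h_i\sum_{l\to i}\bigl[\chi_i(r_l)-\chi_i(r_{o(i)})\bigr]
+\sigma^{3/2}\chi_i(r_{o(i)})\,[i\text{ is a clock}]+O(N^2\sigma^2).
\end{equation}
The references belong to $B$, so a term with $l\in B$ is $O(W_n)$. A term with
$l\in Q$ equals $\gamma_n+O(\eta)$, where $\gamma_n$ is the integral of
$E(t_*)/E(s)$ from the end of the volley to the first arrival from $Q$. This
number does not depend on $i$. Since $Q$ does not fire before the volley,
$\gamma_n\ge d-W_n\ge d/2$. Hence, in all cycles $n\le n_1$,
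\begin{align}
f_i&=\sigma\bigl[\gamma_n a_ih_i+O(N\eta)\bigr] && (i\in B), \label{coarse}\\
f_i&=\sigma^{3/2}\chi_i(r_{o(i)})\,[i=c^+]
+O\bigl(N^2\sigma^2(\lambda g)^n\bigr) && (i\in S^+), \label{fine}
\end{align}
where $c^+$ is the clock of $S^+$.

\emph{The oscillators outside $S^+$ fall behind one by one.} The number
$a_ih_i$ is a multiple of $N^{-2}$ with integer part $a_i$. If $a_i\ge1$, its
fractional part determines $i$. Thus these numbers vanish on $S^+$ and are
positive and distinct on $B\setminus S^+$. If $a_jh_j>a_ih_i$, then
(\ref{coarse}) gives $f_j-f_i\ge\sigma d/(3N^2)$ in every cycle. All members of
$B$ fire together in cycle $0$, so (\ref{pair}) gives $t_j\ge t_i$ in all later
cycles. From cycle $n_0$ on, all $z_i$ in Lemma~\ref{lem:pair} are positive,
and (\ref{pair}) is a recursion for the firing times themselves. Therefore
\begin{equation}\label{order}
t_j-t_i\ge\frac{\sigma d}{3N^2}\,\lambda^{n-n_0-1}\ge\frac{\sigma\lambda^n}{R}
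\qquad(n_0<n\le n_1).
\end{equation}
So the $k$ members of $S^+$ fire first, and the other members of $B$ follow at
distinct times. At $n=n_1$ their times, measured from the first firing, lie
between $\sigma^{0.3}$ and $W_{n_1}<d$.

\emph{Inside $S^+$ only the clock separates.} For two members of
$S^+\setminus\{c^+\}$, Eqs.~(\ref{pair}) and (\ref{fine}) give
\[
|t_j-t_i|=O\bigl(nN^2\sigma^2(\lambda g)^n\bigr)\le R\sigma^2\lambda^n .
\]
At $n=n_1$ this is less than $\sigma$. Now compare $c^+$ with such a member
$i$. For $n\le n_0$ the error in (\ref{fine}) is much smaller than
$\sigma^{3/2}$, and $\rho\le\chi_{c^+}=O(1)$. Hence $t_{c^+}\ge t_i$ in these
cycles, and $t_{c^+}-t_i\ge\rho\sigma^{3/2}/2$ in cycle $n_0+1$. Iterating
(\ref{pair}) for the later cycles yields
\[
\tfrac12\rho\,\sigma^{3/2}\lambda^{n-n_0-1}-R\sigma^2\lambda^n
\le t_{c^+}-t_i\le R\sigma^{3/2}\lambda^n .
\]
At $n=n_1$ both bounds lie in $[\sigma^{0.8},\sigma^{0.7}]$.

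\emph{The old set $S$ attaches to $S^+$.} For $n_0<n\le n_1$ the firings of
cycle $n$ form a complete burst, with $B$ in $[0,W_n]$ and $S$ in $[d,d+W_n]$.
By (\ref{order}), each pulse of the volley after the $k$th arrives alone.
Suppose that $i\in S$ fires no later than the arrival of pulse number $k+\nu$,
where $\nu\ge0$. This is true for $\nu=N-2k$. Since $E(t_i)\le g^{k+\nu}$ and
$E\ge g^k$ after the volley, Eqs.~(\ref{y}) and (\ref{K2}) give
\[
y(t_i)\le\rho u_{k+\nu}+\lambda d+\lambda d\Delta+O(\eta)
\le d+u_k+\rho\,(u_{k+\nu}-u_k-\Delta)-\zeta\Delta+O(\eta).
\]
Let $\nu'=\lfloor\nu/2\rfloor$. We claim that
$\rho\,(u_{k+\nu}-u_k-\Delta)\le u_{k+\nu'}-u_k$. For $\nu=0$ the left side is
negative. For $\nu\ge1$ it is at most $(u_{k+\nu-1}-u_k)/2$, because $\rho<1/2$
and $u_{k+\nu}-u_{k+\nu-1}\le\Delta$. The claim then follows from the concavity
of $j\mapsto u_j$ and $\nu'\ge(\nu-1)/2$.

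Thus $y(t_i)\le d+u_{k+\nu'}-\zeta\Delta+O(\eta)$. By Lemma~\ref{lem:burst}, in
the next burst $i$ fires no later than the arrival of pulse number $k+\nu'$.
After $O(\log N)$ cycles we may take $\nu=0$. In cycle $n_1$ the $k$th pulse is
that of $c^+$, so $d\le t_i\le t_{c^+}+d$ for all $i\in S$. All conditions
(\ref{prepared}) now hold for $S^+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rule}]
Start in the open set described after (\ref{prepared}). By
Lemma~\ref{lem:select} and induction there is, for every $m$, a burst prepared
for $S_m$. Let $T_m$ be its starting time. In $[T_m,T_{m+1})$ each oscillator
fires $n_*+n_1$ or $n_*+n_1+1$ times, which gives (i).

By Lemma~\ref{lem:sync} a mass firing with silent set $S_m$ occurs. By
Lemmas~\ref{lem:sync} and \ref{lem:exchange}, no member of $S_m$ fires at the
same instant as a nonmember during this interval. Since $k<N-k$, no other
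silent set is possible. This is (ii).

Finally, (iii) holds in the cycles $n_0\le n<n_1$, where
$W_n\le R\sigma^{1/4}\ll\sigma^{1/5}$.
\end{proof}

Statement (iii) concerns firing times. The phases of $S$ need not be close to
those on $A(S)$, because after its reset $S$ receives the rest of a split
volley. The same effect produces the partner orbit in the stability analysis of
Ref.~\cite{TWG}.

\section{Universality and persistence}
\label{sec:universality}

It remains to express a Boolean network by the rule (\ref{rule}), keeping the
size of the sets equal to $k$.

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
For each $p\in\{0,1\}$, each bit $v$ and each pattern
$\omega\in\{0,1\}^{I_v}$, take a \emph{data vertex} $(p,v,\omega)$. Take also
two disjoint sets $J_0,J_1$ of $k-D$ isolated vertices, each containing one
clock. By (\ref{size}) at least $N-2^{K+1}D-2(k-D)\ge2$ vertices remain. Call
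them \emph{idle}, and choose two of them as references. The code is
\[
S(p,z)=J_p\cup\{(p,v,z|_{I_v}):1\le v\le D\}.
\]
These sets are regular, and the code is injective because $v\in I_v$. Draw an
edge
\begin{enumerate}
\item from $(p,v,\omega)$ to $(p,v,\omega')$ whenever $\omega\ne\omega'$;
\item from $(p,v,\omega)$ to $(1-p,v',\omega')$ whenever $v\in I_{v'}$ and
$\omega'_v\ne F_v(\omega)$;
\item from every data vertex with $v=1$ to every idle vertex.
\end{enumerate}
Apply $\Phi$ to $S(p,z)$. A data vertex with first index $p$ either belongs to
$S(p,z)$ or is excluded by an edge of the first kind. A vertex
$(1-p,v',\omega')$ receives no edge from $S(p,z)$ exactly when
$\omega'=F(z)|_{I_{v'}}$. All idle vertices are excluded, and $J_p$ is replaced
by $J_{1-p}$. Hence
\[
\Phi(S(p,z))=S(1-p,F(z)).
\]
Theorem~\ref{thm:rule} now applies for every $z$. Constant disturbances of the
couplings are allowed there, so it applies to all matrices $w$ whose
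off-diagonal entries differ from (\ref{weights}) by less than $\sigma^2$. This
open set shrinks to the uniform network as $\sigma\to0$.
\end{proof}

For fixed $K$ the program changes only $O(N)$ of the $N(N-1)$ couplings. Errors
do not accumulate, however long the computation runs, because every step
returns to the same conditions (\ref{prepared}).

\begin{corollary}
Let $b=3$, $\eps=0.2$ and $\tau=0.15$.
\begin{enumerate}
\item[(i)] For every large admissible $N$ there are open sets of coupling
matrices, arbitrarily close to the uniform one, for which an open set of
initial phases produces a sequence of silent sets (consecutive repetitions
removed) with minimal period $2\,(2^{\lfloor N/30\rfloor}-1)$.
\item[(ii)] Given $N$, rational couplings, rational initial phases and a set
$S$, it is PSPACE-hard to decide whether $S$ ever occurs as a silent set. This
remains true if every coupling is within a factor $1\pm2^{-N}$ of
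$\eps/(N-1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Since $(1-2q)/16>1/30$, condition (\ref{size}) holds for $K=3$ and
$D=\lfloor N/30\rfloor$. Let $F$ be multiplication by a primitive element of
the field with $2^D$ elements, written in the basis of its first $D$ powers.
Then $F_v$ depends only on $z_{v-1}$ and $z_D$, and every nonzero state has the
odd period $2^D-1$. The alternation of $p$ doubles the period.

(ii) Fix a one-tape Turing machine that decides a PSPACE-complete language in
polynomial space. We may assume that it has a unique accepting configuration,
in which it stays. Encode each tape cell, with the state if the head is there,
by a fixed number of bits. One step of the machine is then a map $F$ with fixed
fan-in on polynomially many bits. An admissible $N\ge N_0$ satisfying
(\ref{size}) can be found in polynomial time by approximating $q$, because the
admissible interval is strictly longer than $q$. Take $N$ large and
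$\sigma=2^{-20N}$. The couplings are then rational, of polynomial length, and
within the stated factor. Give $Q$ the phase $9/10$, the clock the phase
$9/10-\sigma^{3/4}$, and $B$ the phase $9/10-\tau/3$, where these sets encode
the initial configuration. The first burst is prepared. The machine accepts
exactly when the code of its accepting configuration with $p=0$ occurs as a
silent set.
\end{proof}

\section{Conclusions and discussion}
\label{sec:conclusions}

Under conditions (\ref{A}) and (\ref{B}), and for large admissible sizes, the
uniform network lies in the closure of open sets of networks that realize every
Boolean rule allowed by (\ref{size}). Switching among its unstable attractors
needs neither noise nor a time-varying signal. Static heterogeneity is enough,
and its pattern determines the entire sequence of states. Making the
heterogeneity weaker slows the sequence only logarithmically and leaves its
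order unchanged.

The results have definite limits. The proof uses the logarithmic potential,
for which pulses act linearly on $x_i$; we have not treated other concave
potentials, such as that of the leaky integrate-and-fire neuron. The constants
$N_0$ and $C_0$ have not been evaluated, so nothing is claimed for a particular
small network. The tolerated disturbances are of size $\sigma^2$, much smaller
than the program itself. The perturbations form open sets, but they are
designed, and we do not describe the effect of a typical one. Likewise the
initial phases are prepared. In particular, we do not address how much of state
space the basins of unstable attractors fill at fixed parameters as
$N\to\infty$, the question of prevalence raised in Ref.~\cite{TWG}.

Equation~(\ref{field}) suggests two further problems. The first is to identify
the switching rule for a general small perturbation of the couplings, where the
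first-order effect on each oscillator is again a weighted sum over the other
oscillators. The second is to find out whether a plasticity rule that depends
on spike timing can write a program of the form (\ref{weights}), so that the
network learns a sequence through arbitrarily small synaptic changes.

\begin{thebibliography}{99}

\bibitem{Milnor} J. Milnor, On the concept of attractor, Commun. Math. Phys.
\textbf{99}, 177 (1985).

\bibitem{TWGPRL} M. Timme, F. Wolf, and T. Geisel, Prevalence of unstable
attractors in networks of pulse-coupled oscillators, Phys. Rev. Lett.
\textbf{89}, 154105 (2002).

\bibitem{TWG} M. Timme, F. Wolf, and T. Geisel, Unstable attractors induce
perpetual synchronization and desynchronization, Chaos \textbf{13}, 377 (2003);
arXiv:cond-mat/0209432.

\bibitem{NT09} F. Schittler Neves and M. Timme, Controlled perturbation-induced
switching in pulse-coupled oscillator networks, J. Phys. A \textbf{42}, 345103
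(2009); arXiv:2011.00888.

\bibitem{MS} R. E. Mirollo and S. H. Strogatz, Synchronization of pulse-coupled
biological oscillators, SIAM J. Appl. Math. \textbf{50}, 1645 (1990).

\bibitem{EPG} U. Ernst, K. Pawelzik, and T. Geisel, Synchronization induced by
temporal delays in pulse-coupled oscillators, Phys. Rev. Lett. \textbf{74},
1570 (1995).

\bibitem{AT} P. Ashwin and M. Timme, Unstable attractors: existence and
robustness in networks of oscillators with delayed pulse coupling, Nonlinearity
\textbf{18}, 2035 (2005); arXiv:cond-mat/0501384.

\bibitem{BES} H. Broer, K. Efstathiou, and E. Subramanian, Robustness of
unstable attractors in arbitrarily sized pulse-coupled networks with delay,
Nonlinearity \textbf{21}, 13 (2008); Heteroclinic cycles between unstable
attractors, Nonlinearity \textbf{21}, 1385 (2008).

\bibitem{KT} C. Kirst and M. Timme, From networks of unstable attractors to
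heteroclinic switching, Phys. Rev. E \textbf{78}, 065201(R) (2008);
arXiv:0709.3432.

\bibitem{Rabinovich} M. Rabinovich, A. Volkovskii, P. Lecanda, R. Huerta,
H. D. I. Abarbanel, and G. Laurent, Dynamical encoding by networks of competing
neuron groups: winnerless competition, Phys. Rev. Lett. \textbf{87}, 068102
(2001).

\bibitem{AB} P. Ashwin and J. Borresen, Discrete computation using a perturbed
heteroclinic network, Phys. Lett. A \textbf{347}, 208 (2005).

\bibitem{AOWT} P. Ashwin, G. Orosz, J. Wordsworth, and S. Townley, Dynamics on
networks of cluster states for globally coupled phase oscillators, SIAM J.
Appl. Dyn. Syst. \textbf{6}, 728 (2007).

\bibitem{NT12} F. Schittler Neves and M. Timme, Computation by switching in
complex networks of states, Phys. Rev. Lett. \textbf{109}, 018701 (2012).

\bibitem{Maass} W. Maass, Lower bounds for the computational power of networks
of spiking neurons, Neural Comput. \textbf{8}, 1 (1996).

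\bibitem{AP} P. Ashwin and C. Postlethwaite, On designing heteroclinic networks
from graphs, Physica D \textbf{265}, 26 (2013); Sensitive finite-state
computations using a distributed network with a noisy network attractor, IEEE
Trans. Neural Netw. Learn. Syst. \textbf{29}, 5847 (2018).

\bibitem{Turaev} D. Turaev, Maps close to identity and universal maps in the
Newhouse domain, Commun. Math. Phys. \textbf{335}, 1235 (2015).

\bibitem{Willshaw} D. J. Willshaw, O. P. Buneman, and H. C. Longuet-Higgins,
Non-holographic associative memory, Nature \textbf{222}, 960 (1969).

\end{thebibliography}

\end{document}
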